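# The heavy-tailed limit of $q$-Bass martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, $q$-Bass martingales exist without any moment assumption on the reference measure $q$. We ask what happens when the tails of $q$ become arbitrarily heavy. For symmetric $q$, we prove convergence to a martingale coupling that depends only on the marginals. This *tropical Bass martingale* is characterized by a four-point condition and exists uniquely for every pair in convex order. In the semidiscrete case it is obtained by squeezing a convex polygonal chain. As a function of marginals on a bounded interval, its modulus of continuity in adapted Wasserstein distance has exact order $\varepsilon\log^{3/2}(1/\varepsilon)$. By comparison, the classical Bass martingale is at best $1/2$-Hölder, and no choice of martingale couplings is Lipschitz.

## 1 Introduction

Bass [7] solved the Skorokhod embedding problem by writing the target law as a monotone image of Brownian motion at time one and taking conditional expectations. With a non-trivial initial law, the same recipe gives the optimizer of the martingale Benamou–Brenier problem [4]. Tschiderer [15] replaced the Gaussian increment by one with a general law $q$. Acciaio and Marini then proved that, on the line, the resulting $q$-Bass martingale exists for every irreducible pair of marginals and every absolutely continuous $q$. They first treated finitely supported initial laws by means of convex polygonal chains [1, Theorem 1.9], and then the general case [2, Theorem 1.1].

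These theorems require no moment of $q$. One can therefore fix the marginals, make the tails of $q$ heavier and heavier, and ask whether the martingale has a limit. To our knowledge this question has not been raised. The stability result [2, Theorem 1.3] concerns reference densities that converge in $L^1$ and does not cover it. We show that for symmetric $q$ the limit exists and is a new canonical martingale coupling. A loose analogue in classical transport is the convergence of Brenier maps to the Knothe–Rosenblatt map under a degenerating cost [9].

The limit depends on its marginals much more regularly than the Bass martingale does. Continuity of martingale transport on the line is known in qualitative form [5, 17], also for the Bass martingale [8]. On the quantitative side, Juillet [11] proved that the left-curtain coupling is Lipschitz for a semimetric tailored to it, but not for the Wasserstein distance. We know of no earlier martingale coupling that is Lipschitz up to logarithms in adapted Wasserstein distance.

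**The $q$-Bass martingale.** Throughout, $q$ is absolutely continuous and symmetric about $0$. Following [1, Definition 1.1], a coupling $\pi\in\mathscr M(\mu,\nu)$ is a *$q$-Bass martingale* if it is the law of $(S(X),T(X+\zeta))$. Here $X\sim\alpha$ and $\zeta\sim q$ are independent, $T=Q_\nu\circ F_{\alpha*q}$, and $S(x)=\mathbb E[T(x+\zeta)]$ is strictly increasing on a set of full $\alpha$-measure.

For any martingale coupling we put
$$H_\pi(x,y):=2F_{\pi_x}(y)-1 .$$
For a $q$-Bass martingale this function is
$$H_\pi(x,y)=\Phi\big(\psi(y)-S^{-1}(x)\big),\tag{1.1}$$
where $\Phi:=2F_q-1$ is odd and $\psi(y):=\sup\{z:T(z)\le y\}\in[-\infty,\infty]$.

**The four-point condition.** The *defect* of a finite list of real numbers is $|\max+\min|$. The list is *balanced* if its defect is zero.

**Definition 1.1 (Tropical function).** A function $H$ of two variables is *tropical* if, for all $x,x',y,y'$, the following list is balanced:
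$$H(x,y),\quad -H(x',y),\quad H(x',y'),\quad -H(x,y').\tag{1.2}$$

Being balanced is the analogue of summing to zero in real tropical arithmetic [16], which explains the name.

**Definition 1.2 (Tropical Bass martingale).** A coupling $\pi\in\mathscr M(\mu,\nu)$ is a *tropical Bass martingale* if $H_\pi$ is tropical on $A\times\mathbb R$ for some set $A$ of full $\mu$-measure.

The link with heavy tails is the scale-invariant quantity
$$\kappa(q):=\sup_{z>0}\mathbb P(z<|\zeta|\le 2z)=\sup_{z>0}\big(\Phi(2z)-\Phi(z)\big).$$
For the Pareto law $\mathbb P(|\zeta|>z)=(1+z)^{-\beta}$ one has $\kappa(q)\le1-2^{-\beta}\le\beta$.

By (1.1), the list (1.2) of a $q$-Bass martingale is the image under $\Phi$ of four numbers with sum zero. The maximum of these numbers and the modulus of their minimum differ by a factor of at most $3$. Hence
$$\text{every list (1.2) of a }q\text{-Bass martingale has defect at most }2\kappa(q).\tag{1.3}$$
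This also holds when $\psi(y)$ or $\psi(y')$ is infinite, since the list then contains both $1$ and $-1$.

### 1.1 Main contributions

We state the results here. They are proved in Section 3 and Appendix B.

**Theorem 1.3 (Existence and uniqueness).** *Let $\mu,\nu\in\mathscr P_1(\mathbb R)$ with $\mu\preceq_c\nu$. There is exactly one tropical Bass martingale $\pi^{\rm tr}(\mu,\nu)$ from $\mu$ to $\nu$.*

Irreducibility is not needed. If $\mu$ has $n$ atoms, Proposition 3.2 computes $\pi^{\rm tr}$ in $n-1$ steps, each of which determines one scalar. For a continuous example, let $\mu=\mathrm{Unif}_{[-c^2,c^2]}$ and $\nu=\mathrm{Unif}_{[-1,1]}$ with $0<c\le1$. Then
$$\pi^{\rm tr}_x=c\,\delta_{x/c}+\nu|_{\{|y|>c\}}.$$

**Theorem 1.4 (The heavy-tailed limit).**

1. *Let $\mu,\nu\in\mathscr P_1(\mathbb R)$ and let $\pi^k$ be $q_k$-Bass martingales from $\mu$ to $\nu$. If $\kappa(q_k)\to0$, then $\mathcal{AW}_1(\pi^k,\pi^{\rm tr}(\mu,\nu))\to0$.*
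2. *There is a universal constant $C$ such that, for every $q$,*
$$\frac{\kappa(q)}4\le\sup_\pi\ \mathcal{AW}_1\big(\pi,\pi^{\rm tr}(\mu,\nu)\big)\le C\,\kappa(q)\log^{3/2}\frac{e}{\kappa(q)}.$$
*The supremum runs over all $q$-Bass martingales $\pi$ whose marginals $\mu,\nu$ are supported in $[0,1]$.*

Thus $\kappa(q_k)\to0$ is necessary and sufficient for uniform convergence. The rate is a consequence of the following estimate.

**Theorem 1.5 (Almost Lipschitz dependence on the marginals).** *Let $\pi=\pi^{\rm tr}(\mu,\nu)$ and $\pi'=\pi^{\rm tr}(\mu',\nu')$. Let $\varepsilon>0$ satisfy $\mathcal W_1(\mu,\mu')+\mathcal W_1(\nu,\nu')\le\varepsilon$.*

1. *If $\mu=\sum_{i=1}^np_i\delta_{x_i}$ and $\mu'=\sum_{i=1}^np_i\delta_{x_i'}$, with $p_i>0$ and both sequences $(x_i),(x_i')$ non-decreasing, then*
$$\mathcal{AW}_1(\pi,\pi')\le9\Big(1+\log\frac1{\min_ip_i}\Big)^{3/2}\varepsilon .$$
2. *Let $r\in(1,\infty]$ have conjugate exponent $r'$, and let $m>0$ bound $\|x\|_{L^r(\mu)}$ and $\|x\|_{L^r(\mu')}$. Then*
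$$\mathcal{AW}_1(\pi,\pi')\le400\,\varepsilon\,\big(r'\log(e+m/\varepsilon)\big)^{3/2}.$$

The constants do not depend on the terminal marginals, nor on how close the pairs are to being reducible.

**Theorem 1.6 (Lower bounds).**

1. *There is $c>0$ such that, for all small $\varepsilon$, some pairs supported in $[0,1]$ with $\mathcal W_1(\mu,\mu')+\mathcal W_1(\nu,\nu')\le\varepsilon$ satisfy*
$$\mathcal{AW}_1\big(\pi^{\rm tr}(\mu,\nu),\pi^{\rm tr}(\mu',\nu')\big)\ge c\,\varepsilon\log^{3/2}(1/\varepsilon).$$
2. *Let $(\mu,\nu)\mapsto\pi(\mu,\nu)\in\mathscr M(\mu,\nu)$ be any rule defined on the irreducible pairs supported in $[0,1]$. For every $k\ge1$ there are such pairs $(\mu,\nu)$ and $(\mu,\nu')$, with $\mu$ uniform on $2^k$ points, for which*
$$\mathcal W_1(\nu,\nu')\le2\cdot60^{-k},\qquad\mathcal W_1\big(\pi(\mu,\nu),\pi(\mu,\nu')\big)\ge\tfrac k{18}\,60^{-k}.$$

So the exponent $3/2$ is exact for $\pi^{\rm tr}$, and no rule has an exponent below $1$. We do not know whether some other rule attains the exponent $1$ in $\mathcal{AW}_1$.

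**Why heavy tails?** Theorem 1.5(2) has no analogue for a reference measure with a finite moment of order $\beta\in(1,2]$. Let $\mu$ be standard Gaussian and let $X\sim\mu$. The law $\pi^s$ of $(X,X+s\zeta)$ is a $q$-Bass martingale. Its second marginal $\nu_s$ satisfies
$$\mathcal W_1(\mu,\nu_s)=\int\big|\mathbb E[F_\mu(y-s\zeta)-F_\mu(y)+s\zeta F_\mu'(y)]\big|\,dy\le C\,\mathbb E\min(s^2\zeta^2,s|\zeta|)=O(s^\beta).$$
Testing against $|y-x|$ gives $\mathcal W_1(\pi^s,\pi^{2s})\ge s\,\mathbb E|\zeta|$. The $q$-Bass martingale is therefore at best $1/\beta$-Hölder, and the Gaussian one at best $1/2$-Hölder.

**Notations.** We write $\mathscr P_1(\mathbb R)$ for the laws with finite first moment and $\mathscr M(\mu,\nu)$ for the martingale couplings $\pi(dx,dy)=\mu(dx)\pi_x(dy)$. The distribution, quantile and integrated quantile functions of $\eta$ are $F_\eta$, $Q_\eta$ and $U_\eta(p)=\int_0^pQ_\eta$. The convex order $\mu\preceq_c\nu$ holds if and only if $U_\mu\ge U_\nu$ with equality at $1$. The pair is irreducible if and only if, in addition, the inequality is strict on $(0,1)$; see [1, Proposition 1.8].

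The Wasserstein distance is $\mathcal W_1$, with the $\ell^1$ norm on $\mathbb R^2$. It is dominated by the adapted distance
$$\mathcal{AW}_1(\pi,\pi')=\inf_\chi\int\big(|x-x'|+\mathcal W_1(\pi_x,\pi'_{x'})\big)\,\chi(dx,dx'),$$
where $\chi$ runs over the couplings of the first marginals. For $a\in[0,1]$ we put $\bar a=1-a$.

## 2 Tropical matrices

This section treats the finite-dimensional problem. Fix a finite set of *rows* $i$ with weights $p_i>0$ summing to one, and a finite non-empty set of *columns* $j$ with weights $\ell_j>0$. Let $V$ be the disjoint union of the two sets.

A matrix $H$ gives the *value* $H_{ij}$ to the arc $i\to j$ and the value $-H_{ij}$ to the arc $j\to i$. The lists (1.2) are then the values along directed $4$-cycles. The *flow* on an arc is its value times $p_i\ell_j$. The net outflows
$$\operatorname{div}H(i)=p_i\sum_j\ell_jH_{ij},\qquad\operatorname{div}H(j)=-\ell_j\sum_ip_iH_{ij}$$
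form a signed measure of total mass zero on $V$, which records the margins of $H$. We use the norms $\|H\|=\sum_{i,j}p_i\ell_j|H_{ij}|$ and $|\sigma|=\sum_{v\in V}|\sigma(v)|$.

**Definition 2.1 (Saturated cut).** A partition $(B_1,B_2)$ of $B\subseteq V$ into non-empty sets is a *saturated cut* if, for some $t\ge0$, all arcs in $B$ have values in $[-t,t]$ and all arcs from $B_1$ to $B_2$ have value $t$.

A cycle in $B$ that meets both sides of a saturated cut crosses it in both directions, so it is balanced. This observation also applies to infinite sets of rows and columns.

**Definition 2.2 (Trees).** A subset of $V$ is *mixed* if it contains a row and a column. A *tree* $\mathcal T$ is obtained by splitting $V$ into an ordered pair of sets, each mixed or a singleton, and repeating this for every mixed set that appears. These mixed sets $B$, including $V$, are the *nodes*, and their parts are denoted by $B_1,B_2$.

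A *$\mathcal T$-matrix* is a matrix for which, at each node $B$, all arcs from $B_1$ to $B_2$ have a common value $t_B$. We denote by $\mathcal K_{\mathcal T}$ the polyhedral cone of $\mathcal T$-matrices with $t_B\ge t_{B'}\ge0$ whenever $B'\subseteq B$.

**Proposition 2.3.** *A matrix is tropical if and only if it lies in some $\mathcal K_{\mathcal T}$. In that case directed cycles of every length are balanced.*

*Proof.* Let $H\in\mathcal K_{\mathcal T}$. A cycle meets both parts of the smallest node containing it, and these parts form a saturated cut. Hence the cycle is balanced.

Conversely, let $H$ be tropical. It suffices to find, in every mixed set $B$, a saturated cut whose parts are mixed or singletons. Let $v_0\to v_*$ be an arc in $B$ of maximal value $t\ge0$. Let $B_1$ consist of $v_0$ and all vertices reachable from it within $B$ by arcs of value less than $t$.

Suppose that $v_*\in B_1$, which forces $t>0$. Take a shortest such path $v_0\to v_1\to\dots\to v_*$. Its length is odd and at least $3$. The arc $v_0\to v_3$ has value $t$, either because $v_3=v_*$ or by minimality. The cycle $v_0v_1v_2v_3$ then has minimum $-t$ and maximum less than $t$, a contradiction.

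Thus $(B_1,B\setminus B_1)$ is a saturated cut. If one part is neither mixed nor a singleton, keep one of its elements and move the others to the opposite part. The cut remains saturated, and the opposite part is now mixed. ∎

**Proposition 2.4.**

1. *If $H,H'$ are tropical, then $V$ can be totally ordered so that every initial segment $A$ satisfies*
$$\sum_{(i,j)\text{ separated by }A}p_i\ell_j|H'_{ij}-H_{ij}|\le|\operatorname{div}H'-\operatorname{div}H|.$$
2. *Every matrix has the same divergence as exactly one tropical matrix.*

*Proof.* (1) There is no directed cycle on which all values of $H'$ exceed those of $H$. Indeed, on such a cycle Proposition 2.3 would give
$$\max H'>\max H=-\min H>-\min H'=\max H'.$$
We can therefore order $V$ so that every arc with $H'>H$ points forward. Then $H'\ge H$ on all arcs leaving $A$, and the sum equals $\operatorname{div}(H'-H)(A)$.

(2) Uniqueness follows from (1). For existence, consider the matrices with the given divergence. Minimize the largest modulus of an entry, then the second largest, and so on. A minimizer exists by compactness.

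Suppose that one of its $4$-cycles is unbalanced. After reversing the cycle if necessary, its minimum is $-t$ and its maximum is less than $t$. Adding a small flow around the cycle preserves the divergence and makes all four moduli less than $t$. This contradicts minimality. ∎

The minimizer in (2) is a strict Chebyshev approximation in the sense of Rice [14], which Descloux [10] identified as the limit of best $\ell^p$ approximations. What we need is its dependence on the margins.

### 2.1 Regularity with respect to the margins

Maximum-entropy matrices are known to be stable in their margins under a non-degeneracy assumption; see Lyu and Mukherjee [13]. The next estimate needs no such assumption, and its constant does not depend on the columns.

**Theorem 2.5.** *Let $p_{\min}=\min_ip_i$ and $L=1+\log(1/p_{\min})$. All tropical matrices $H,H'$ satisfy*
$$\|H-H'\|\le8L^{3/2}\,|\operatorname{div}H-\operatorname{div}H'|.$$

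**Idea of the proof.** On each cone $\mathcal K_{\mathcal T}$ the matrix is a linear function of its divergence. A unit of mass injected at a vertex climbs the tree and pays a bounded cost whenever the row weight doubles. This gives a factor $L$. On the way it leaves imbalances between the rows and columns of the side branches. These travel down the tree, at a cost linear in the discrepancy between row and column weights, and are damped at a rate quadratic in that discrepancy. This gives the remaining factor $\sqrt L$.

*Proof.* Fix a tree $\mathcal T$ and a node $B$. Let $p(B)$ be its total row weight, and let $\rho_B$ and $\gamma_B$ be its row and column weights, normalized to probability measures. Put
$$a=\rho_B(B_1),\qquad b=\gamma_B(B_1),\qquad Z=a\bar b+\bar ab>0,\qquad\theta=a\bar b/Z.$$
In a $\mathcal T$-matrix, a fraction $\theta$ of the flow $I$ from $B_1$ to $B_2$ goes from rows to columns, and a fraction $\bar\theta$ from columns to rows. Both are distributed in proportion to the weights.

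Suppose that the restriction of the matrix to $B$ has divergence $\sigma$. Then $I=\sigma(B_1)$, and the restrictions to $B_1$ and $B_2$ have divergences
$$\sigma_1=\sigma|_{B_1}-I(\theta\rho_{B_1}+\bar\theta\gamma_{B_1}),\qquad\sigma_2=\sigma|_{B_2}+I(\bar\theta\rho_{B_2}+\theta\gamma_{B_2}).\tag{2.1}$$
If a part is a singleton, the measure that is undefined has coefficient zero.

By induction, every $\sigma$ of total mass zero on $B$ is the divergence of exactly one $\mathcal T$-matrix on $B$, which depends linearly on $\sigma$. Its norm $N_B(\sigma)$ satisfies
$$N_B(\sigma)=|I|+N_{B_1}(\sigma_1)+N_{B_2}(\sigma_2),\tag{2.2}$$
where singletons contribute zero. These formulas are symmetric in the two parts.

*Step 1: moving mass from the rows to the columns.* We prove by induction that
$$N_B(\rho_B-\gamma_B)\le2\sqrt L+\frac1{\sqrt L}\log\frac{p(B)}{p_{\min}}.\tag{2.3}$$
In particular, the left-hand side is at most $3\sqrt L$.

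For $\sigma=\rho_B-\gamma_B$, formula (2.1) gives $I=a-b$ and $\sigma_k=w_k(\rho_{B_k}-\gamma_{B_k})$, where
$$w_1=\frac{ab(\bar a+\bar b)}Z,\qquad w_2=\frac{\bar a\bar b(a+b)}Z .$$
Note that $w_k=0$ if $B_k$ is a singleton. Direct computation shows that
$$w_1+w_2=1-\frac{(a-b)^2}Z,\qquad w_1\bar a+w_2a=a\bar a\,\frac{Z+2b\bar b}Z\ge a\bar a.\tag{2.4}$$
We have $p(B_1)=a\,p(B)$ and $p(B_2)=\bar a\,p(B)$, while $\log a\le-\bar a$ and $\log\bar a\le-a$. The induction hypothesis therefore yields
$$N_B(\rho_B-\gamma_B)\le|a-b|+2\sqrt L\Big(1-\frac{(a-b)^2}Z\Big)+\frac1{\sqrt L}\Big(\log\frac{p(B)}{p_{\min}}-a\bar a\Big).$$
Moreover, $Z=2a\bar a+(b-a)(1-2a)\le2a\bar a+|a-b|$. By the arithmetic–geometric mean inequality,
$$2|a-b|\le2\sqrt L\,\frac{(a-b)^2}Z+\frac Z{2\sqrt L}\le2\sqrt L\,\frac{(a-b)^2}Z+\frac{a\bar a}{\sqrt L}+|a-b|.$$
The last two displays imply (2.3).

*Step 2: spreading a point mass.* We prove that
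$$N_V(\delta_v-\rho_V)\le8L^{3/2}\qquad\text{for every }v\in V.\tag{2.5}$$
Let $B$ be a node containing $v$, and label its parts so that $v\in B_1$. Consider $\sigma=\delta_v-\bar s\rho_B-s\gamma_B$ with $s\in[0,1]$. By (2.1),
$$\sigma_1=\delta_v-\bar s_1\rho_{B_1}-s_1\gamma_{B_1},\qquad\sigma_2=w(\rho_{B_2}-\gamma_{B_2}),$$
where
$$I=\bar s\bar a+s\bar b,\qquad s_1=sb+I\bar\theta\in[0,1],\qquad w=s\bar b\bar\theta-\bar s\bar a\theta.\tag{2.6}$$
Clearly $|w|\le I$. Since $Z\ge\min(b,\bar b)\ge b\bar b$, we have $\bar b\bar\theta\le\bar a$, and hence $I\bar\theta\le\bar a$. It follows that
$$I=(s-s_1)+\bar s\bar a+I\bar\theta\le s-s_1+2\bar a.$$

Sum this inequality along the branch from $V$ to $v$, starting with $s=0$. The terms $s-s_1$ have a non-positive sum. At the last node we use $\bar a\le1$. At the others we use $\bar a\le\log(p(B)/p(B_1))$, where $p(B_1)\ge p_{\min}$. Thus $\sum I\le2L$. By (2.2) and Step 1,
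$$N_V(\delta_v-\rho_V)\le2L(1+3\sqrt L)\le8L^{3/2}.$$

*Step 3: conclusion.* Every $\sigma$ of total mass zero equals $\sum_v\sigma(v)(\delta_v-\rho_V)$. Hence (2.5) proves the theorem when $H$ and $H'$ lie in the same cone.

In general, for $\tau\in[0,1]$ let $H_\tau$ be the tropical matrix with divergence $\bar\tau\operatorname{div}H+\tau\operatorname{div}H'$. By Proposition 2.4(2), $H_\tau\in\mathcal K_{\mathcal T}$ if and only if this divergence lies in the polyhedral cone $\operatorname{div}\mathcal K_{\mathcal T}$. The set of such $\tau$ is a closed interval, and these finitely many intervals cover $[0,1]$. Subdivide $[0,1]$ at their endpoints and add the estimates for the pieces. ∎

## 3 Existence, uniqueness and convergence

For $\pi\in\mathscr M(\mu,\nu)$ put $G_\pi(u,y)=F_{\pi_{Q_\mu(u)}}(y)$, and define
$$d(\pi,\pi')=\int_0^1\!\!\int_{\mathbb R}|G_\pi-G_{\pi'}|\,dy\,du.$$
We call $\pi$ *monotone* if $x\mapsto\pi_x$ is stochastically non-decreasing on a set of full $\mu$-measure. On that set
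$$\mathcal W_1(\pi_x,\pi_{x'})=|x-x'|.\tag{3.1}$$
Conversely, consider a stochastically non-decreasing family $(\eta_u)$, indexed by almost all $u\in(0,1)$, whose mixture lies in $\mathscr P_1(\mathbb R)$. Members with equal means coincide, so the family defines a monotone martingale coupling with $\pi_{Q_\mu(u)}=\eta_u$ almost everywhere.

**Lemma 3.1.**

1. *Tropical Bass martingales and $q$-Bass martingales are monotone.*
2. *If $\pi\in\mathscr M(\mu,\nu)$ and $\pi'\in\mathscr M(\mu',\nu')$ are monotone, then*
$$\max\{\mathcal W_1(\mu,\mu'),\mathcal W_1(\nu,\nu')\}\le d(\pi,\pi'),\qquad|\mathcal{AW}_1(\pi,\pi')-d(\pi,\pi')|\le\mathcal W_1(\mu,\mu').$$
3. *Let $\pi\in\mathscr M(\mu,\nu)$ be tropical and let $n\ge1$. There is a tropical Bass martingale $\pi^{(n)}$ such that $G_{\pi^{(n)}}$ is constant in $u$ on each interval $(\frac{i-1}n,\frac in)$ and*
$$d(\pi,\pi^{(n)})\le e_n(\mu):=2\inf_{M>0}\Big\{\frac Mn+\int(|x|-M)^+d\mu\Big\}.$$
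4. *Let $\pi^k\in\mathscr M(\mu_k,\nu)$ be monotone, with $\mathcal W_1(\mu_k,\mu)\to0$. Suppose that the defects of the lists (1.2) for $H_{\pi^k}$ tend to zero uniformly. Then a subsequence converges in $d$ to a tropical Bass martingale from $\mu$ to $\nu$.*

We prove this lemma in Appendix A.

Next we construct the semidiscrete coupling. Let $\mu=\sum_{i=1}^np_i\delta_{x_i}\preceq_c\nu$, with $x_1<\dots<x_n$, and put $p_i^*=p_1+\dots+p_i$. For $t\in(0,1]$ define
$$Q_{\nu^t}(u)=Q_\nu\Big(\frac{1-t}2+tu\Big),\qquad\omega^t=\nu-t\nu^t,\qquad x_i^t=\frac{x_i-\int y\,d\omega^t}t,\qquad\mu^t=\sum_ip_i\delta_{x_i^t}.$$
Thus $\nu^t$ is the normalized central part of $\nu$, and $\omega^t$ consists of its two tails.

**Proposition 3.2 (Squeezing the polygonal chain).** *The following recursion produces a tropical Bass martingale from $\mu$ to $\nu$. If $n=1$, take $\pi_{x_1}=\nu$. Otherwise:*

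1. *Let $t$ be the smallest number in $(0,1]$ with $\mu^t\preceq_c\nu^t$, and choose $1\le i<n$ with $U_{\mu^t}(p_i^*)=U_{\nu^t}(p_i^*)$.*
2. *Split $\mu^t$ and $\nu^t$ at the quantile level $p_i^*$. Apply the recursion to the two normalized pairs, obtaining kernels $\eta_1,\dots,\eta_i$ and $\eta_{i+1},\dots,\eta_n$.*
3. *Put $\pi_{x_j}=\omega^t+t\eta_j$.*

For centered marginals, the condition $\mu^t\preceq_c\nu^t$ reads
$$U_\mu(p_i^*)+(1-p_i^*)\,U_\nu\big(\tfrac{1-t}2\big)+p_i^*\,U_\nu\big(\tfrac{1+t}2\big)\ge U_\nu\big(\tfrac{1-t}2+tp_i^*\big),\qquad1\le i<n.$$
In the picture of [1], the ends of the chain $U_\mu$ slide inwards along the graph of $U_\nu$, while each vertex keeps its depth below the chord. When the chain can be squeezed no further, it is cut at a contact point and the two pieces continue separately.

*Proof.* We use induction on $n$; the case $n=1$ is clear. The laws $\mu^t$ and $\nu^t$ have equal means. Since $U_{\nu^t}$ is convex, their convex order is decided at the vertices $p_i^*$, by inequalities that are continuous in $t$. The order holds for $t=1$. It fails for small $t$, because $x_n^t-x_1^t\to\infty$ while the support of $\nu^t$ stays bounded. Hence $t$ and $i$ exist, and both pairs in step 2 are in convex order. The kernels in step 3 have means $x_j$ and mixture $\nu$.

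Put $\widetilde H(j,y)=2F_{\eta_j}(y)-1$ and $z=Q_{\nu^t}(p_i^*)$. The rows $j\le i$ and the columns $y<z$ form the first part of a saturated cut of value $1$. By the induction hypothesis, $\widetilde H$ is tropical on each part, and therefore everywhere.

If $|2F_\nu(y)-1|<t$, then $H_\pi(x_j,y)=t\widetilde H(j,y)$. For all other $y$ we have $H_\pi(x_j,y)=2F_\nu(y)-1$, independently of $j$. A list (1.2) involving a column of the second kind contains a pair $\pm c$ with $c\ge t$. Its other two entries either lie in $[-t,t]$ or form another opposite pair. So all lists are balanced. ∎

**Proposition 3.3.** *In the setting of Theorem 1.5(1), any tropical Bass martingales $\pi\in\mathscr M(\mu,\nu)$ and $\pi'\in\mathscr M(\mu',\nu')$ satisfy*
$$d(\pi,\pi')\le8L^{3/2}\big(\mathcal W_1(\mu,\mu')+\mathcal W_1(\nu,\nu')\big).$$

*Proof.* Take as columns the points $y_j\in h\mathbb Z\cap[-M,M]$, each with weight $h$. The matrices $H_{ij}=H_\pi(x_i,y_j)$ and $H'_{ij}=H_{\pi'}(x_i',y_j)$ are tropical. Let $h\to0$ and then $M\to\infty$. Distribution functions are locally Riemann integrable, and $\int(F_{\pi_{x_i}}-F_{\pi'_{x_i'}})\,dy=x_i'-x_i$. Hence
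$$\|H-H'\|\to2d(\pi,\pi'),\qquad|\operatorname{div}H-\operatorname{div}H'|\to2\mathcal W_1(\mu,\mu')+2\mathcal W_1(\nu,\nu').\tag{3.2}$$
The claim follows from Theorem 2.5. ∎

*Proof of Theorem 1.3.* Let $Q_{\mu_k}$ be obtained by averaging $Q_\mu$ over the intervals $(\frac{i-1}k,\frac ik)$. Then $\mu_k\preceq_c\mu\preceq_c\nu$ and $\mathcal W_1(\mu_k,\mu)\to0$. Existence follows from Proposition 3.2 and Lemma 3.1(4).

For uniqueness, let $\pi,\pi'\in\mathscr M(\mu,\nu)$ be tropical. Fix an integer $k\ge1$ and $M_0>0$, and let $n$ be a multiple of $k$. Let $\varepsilon_n$ be the sum of the distances between corresponding marginals of $\pi^{(n)}$ and $\pi'^{(n)}$. By Lemma 3.1, $\varepsilon_n\le4e_n(\mu)\to0$.

Discretize these two couplings as in Proposition 3.3, with $n$ rows of equal weight. Order $V$ as in Proposition 2.4(1), and cut it into $k$ consecutive groups containing $n/k$ rows each. The pairs $(i,j)$ lying in different groups contribute at most $k\,|\operatorname{div}H-\operatorname{div}H'|$ to $\|H-H'\|$. For each column, the pairs within its own group contribute at most $2h/k$. Summing over the columns in $[-M_0,M_0]$ and passing to the limit as in (3.2), we get
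$$\int_0^1\!\!\int_{-M_0}^{M_0}|G_{\pi^{(n)}}-G_{\pi'^{(n)}}|\,dy\,du\le k\varepsilon_n+\frac{2M_0}k .$$
Let $n\to\infty$ and then $k\to\infty$. As $M_0$ is arbitrary, $\pi=\pi'$. ∎

*Proof of Theorem 1.5.* Part (1) follows from Proposition 3.3 and Lemma 3.1(2).

For (2), the choice $M=mn^{1/r}$ shows that $e_n(\mu)$ and $e_n(\mu')$ are at most $4mn^{-1/r'}$. Take $n=\lceil(m/\varepsilon)^{r'}\rceil$. Both errors are then at most $4\varepsilon$, so the marginals of $\pi^{(n)}$ and $\pi'^{(n)}$ are at total distance at most $17\varepsilon$. Proposition 3.3 and Lemma 3.1 give
$$\mathcal{AW}_1(\pi,\pi')\le\varepsilon+d(\pi,\pi')\le9\varepsilon+136\,\varepsilon\,(1+\log n)^{3/2}.$$
Finally, $1+\log n\le2r'\log(e+m/\varepsilon)$ and $9+136\cdot2^{3/2}<400$. ∎

### 3.1 Proof of Theorem 1.4

*Proof of (1).* By (1.3), Lemma 3.1(4) and uniqueness, every subsequence of $(\pi^k)$ has a further subsequence converging in $d$ to $\pi^{\rm tr}(\mu,\nu)$. The first marginals agree, so $d=\mathcal{AW}_1$. ∎

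For the rate, we replace the distance in (1.1) by a random ultrametric. Randomly shifted grids are a standard device for this purpose; see [3, 6].

*Proof of the upper bound in (2).* Let $(\xi_i)_{i\in\mathbb Z}$ be independent fair bits. For $j\in\mathbb Z$, partition $\mathbb R$ into half-open cells with endpoints in $\sum_{i<j}\xi_i2^i+2^j\mathbb Z$. These partitions are nested, and each is uniformly shifted. Almost surely, every bounded set lies in some cell.

Let $D(z,z')$ be the length of the smallest cell containing $z$ and $z'$, with $D(z,z)=0$. Put $s=|z-z'|$, so that $D(z,z')\ge s$. The $j$-th partition separates the two points with probability at most $s2^{-j}$. Hence $\mathbb P(D(z,z')>2^ks)\le\min(1,2^{1-k})$, and
$$0\le\mathbb E\,\Phi(D(z,z'))-\Phi(s)\le\kappa(q)\sum_{k\ge0}\mathbb P\big(D(z,z')>2^ks\big)\le3\kappa(q).\tag{3.3}$$

Let $\pi$ be a $q$-Bass martingale with marginals in $[0,1]$. Define
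$$\widetilde H(x,y)=\operatorname{sgn}\big(\psi(y)-S^{-1}(x)\big)\,\Phi\big(D(\psi(y),S^{-1}(x))\big),$$
with $\widetilde H=\pm1$ where $\psi(y)=\pm\infty$. This last case includes every $y\notin[0,1]$.

The function $\widetilde H$ is tropical. To see this, consider the four points $S^{-1}(x),S^{-1}(x'),\psi(y),\psi(y')$. If one is infinite or all coincide, the list (1.2) is clearly balanced. Otherwise, the left and right halves of the smallest cell containing them define a saturated cut.

Moreover, $\widetilde H$ is non-increasing in $x$ and non-decreasing in $y$. The distribution functions $y\mapsto\frac12\big(1+\widetilde H(Q_\mu(u),y+)\big)$ therefore define a tropical Bass martingale $\widetilde\pi$ between some marginals supported in $[0,1]$.

By (3.3) and Fubini's theorem, some realization of the grids satisfies $d(\pi,\widetilde\pi)\le\frac32\kappa(q)$. By Lemma 3.1(2), $\mathcal{AW}_1(\pi,\widetilde\pi)\le3\kappa(q)$, and the marginals are at total distance at most $3\kappa(q)$. Theorem 1.5(2), with $r=\infty$ and $m=1$, now bounds $\mathcal{AW}_1(\widetilde\pi,\pi^{\rm tr}(\mu,\nu))$ as required. ∎

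*Proof of the lower bound in (2).* Fix $z>0$ with $\delta:=\Phi(2z)-\Phi(z)>0$. Take $\alpha=\frac12(\delta_0+\delta_z)$ and $T=\frac12(\mathbf 1_{(z,\infty)}+\mathbf 1_{(2z,\infty)})$, and let $\nu$ be the image of $\alpha*q$ under $T$. Then $T=Q_\nu\circ F_{\alpha*q}$ holds $(\alpha*q)$-almost everywhere, and $S(z)-S(0)=\Phi(2z)/4>0$. So these data define a $q$-Bass martingale $\pi$.

On the columns $[0,\frac12)$ and $[\frac12,1)$, its matrix is
$$\begin{pmatrix}\Phi(z)&\Phi(2z)\\0&\Phi(z)\end{pmatrix},$$
whose list (1.2) has defect $\delta$. The matrix of $\pi^{\rm tr}$ is balanced, so some entry differs by at least $\delta/2$. The two matrices have the same margins, so all four differences have the same modulus. Hence $\mathcal{AW}_1(\pi,\pi^{\rm tr})=d(\pi,\pi^{\rm tr})\ge\delta/4$. Take the supremum over $z$. ∎

## Appendix A. Postponed proofs

*Proof of Lemma 3.1.* (1) For $q$-Bass martingales this follows from (1.1). Let $H_\pi$ be tropical, and suppose that $H_\pi(x,y)>H_\pi(x',y)$ and $H_\pi(x',y')>H_\pi(x,y')$. The list (1.2) then consists of two pairs with positive sums. The partner of its minimum exceeds $-\min$, which is impossible. Hence any two kernels are stochastically comparable, and their means determine the order.

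(2) The first inequality follows from
$$Q_{\mu'}(u)-Q_\mu(u)=\int(G_\pi-G_{\pi'})\,dy,\qquad F_\nu(y)-F_{\nu'}(y)=\int(G_\pi-G_{\pi'})\,du.$$
The quantile coupling gives $\mathcal{AW}_1\le d+\mathcal W_1(\mu,\mu')$. Conversely, realize any coupling of $\mu,\mu'$ as $(X,X')$, with $X=Q_\mu(U)$ and $U$ uniform. By (3.1),
$$\mathcal W_1(\pi_X,\pi'_{Q_{\mu'}(U)})\le\mathcal W_1(\pi_X,\pi'_{X'})+|X'-X|+|X-Q_{\mu'}(U)|.$$
Taking expectations gives $d\le\mathcal{AW}_1+\mathcal W_1(\mu,\mu')$.

(3) Choose $u_i$ uniformly at random in $I_i=(\frac{i-1}n,\frac in)$, and put $G_{\pi^{(n)}}(u,\cdot)=G_\pi(u_i,\cdot)$ on $I_i$. Almost surely, this defines a tropical Bass martingale. By (3.1),
$$\mathbb E\,d(\pi,\pi^{(n)})=\sum_in\iint_{I_i^2}|Q_\mu(u)-Q_\mu(u')|\,du\,du'.$$
The truncation of $Q_\mu$ to $[-M,M]$ contributes at most $2M/n$. The remainder contributes at most $2\int(|x|-M)^+d\mu$. Some realization therefore has the required property.

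(4) The functions $G_k=G_{\pi^k}$ take values in $[0,1]$ and are monotone in each variable. They are thus relatively compact in $L^1_{\rm loc}$, and a subsequence converges almost everywhere to some $G$. Furthermore,
$$\int_0^1|G_k(u,y)-\mathbf 1_{y\ge0}|\,du=|F_\nu(y)-\mathbf 1_{y\ge0}|,$$
and the right-hand side is integrable. Dominated convergence, first in $u$ and then in $y$, gives $\|G_k-G\|_{L^1}\to0$.

Along a further subsequence, for almost every $u$, the laws with distribution functions $G_k(u,\cdot)$ converge in $\mathcal W_1$ to a law $\eta_u$ with mean $Q_\mu(u)$. This family is stochastically non-decreasing and has mixture $\nu$. Its lists (1.2) are balanced whenever $y,y'$ are continuity points of the two distribution functions involved. By right-continuity, they are always balanced. ∎

## Appendix B. Lower bounds

*Proof of Theorem 1.6(1).* Let $k=\lfloor\log_{10}(1/\varepsilon)\rfloor\ge4$ and $\delta=1/(2\sqrt k)$. Take $2^k$ rows of equal weight and $2^k$ columns. The nodes of height $j$ in the tree $\mathcal T$ consist of the rows and columns indexed by a dyadic block of size $2^j$. A node of positive height is split into its left and right halves. A node of height zero is split into its row and its column.

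Let $v$ be the first row. Choose column weights of total mass one such that, at positive heights, $b=\frac14$ for the nodes containing $v$ and $b=\frac12+\delta$ for the others. At all these nodes $a=Z=\frac12$. Each column has weight at least $4^{-k}$.

By (2.2) and (2.4), a node $B$ of height $j$ that does not contain $v$ satisfies
$$N_B(\rho_B-\gamma_B)\ge\delta\sum_{i=0}^{j-1}(1-2\delta^2)^i\ge\frac{j\delta}2.$$
At the nodes of positive height containing $v$ we have $\theta=\frac34$. By (2.6), $s\le\frac12$ implies $s_1\le\frac12$ and $w=\frac3{16}s-\frac38\bar s\le-\frac3{32}$. The $\mathcal T$-matrix $\Delta$ with divergence $\delta_v-\rho_V$ therefore satisfies
$$\|\Delta\|\ge\frac3{32}\sum_{j=0}^{k-1}\frac{j\delta}2\ge\frac{k^{3/2}}{128}.$$
By (2.5), its entries have modulus at most $8^{k+1}(k+1)^{3/2}$.

Let $H\in\mathcal K_{\mathcal T}$ have $t_B=(j+1)/(k+2)$ at height $j$. Since $\varepsilon\le10^{-k}$, for large $k$ the matrix $H'=H+\varepsilon\Delta$ also lies in $\mathcal K_{\mathcal T}$ and has entries in $[-1,1]$. Every matrix in this cone is non-increasing in the row index and non-decreasing in the column index.

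Identify the columns with consecutive subintervals of $[0,1)$ whose lengths are the column weights. Then $(1+H)/2$ and $(1+H')/2$ define tropical Bass martingales on $[0,1]$. They satisfy $\nu=\nu'$, $\mathcal W_1(\mu,\mu')\le\varepsilon$ and $d(\pi,\pi')=\varepsilon\|\Delta\|/2$. Lemma 3.1(2) completes the proof. ∎

The last proof linearizes an arbitrary rule by averaging, an idea that goes back to Lindenstrauss [12].

*Proof of Theorem 1.6(2).* Put $\varepsilon=60^{-k}$. In the middle-thirds construction on $[0,1]$, call the intervals of generation $k$ *leaves*, and those of generations $0,\dots,k-1$ *nodes*. A node $B=[B^-,B^+]$ has generation $j(B)$, left and right children $B_1,B_2$, and a middle gap with left endpoint $z_B$.

*Step 1: the marginals.* Let $\mu$ be uniform on the midpoints of the leaves, and $\nu_0$ uniform on their endpoints. Consider vectors $g=(g_B)$ with $0<g_B\le2\cdot10^{j(B)}\varepsilon$. Regard $g$ as the continuous function that equals $g_B$ on the gap of $B$, vanishes outside $(0,1)$, and is affine on each leaf.

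Since $|g'|\le2^{-k}/5$, the identity $F_{\nu_g}=F_{\nu_0}+g'$ almost everywhere defines a law on $[0,1]$ with the same mean as $\mu$. The function $z\mapsto\int(y-z)^+d(\nu_g-\mu)$ is at least $g$, with equality outside the interiors of the leaves. It is thus positive exactly on $(0,1)$, and $(\mu,\nu_g)$ is irreducible.

Write $\pi_g=\pi(\mu,\nu_g)$. For $z$ outside the interiors of the leaves, the martingale property gives
$$g(z)=\int c_z\,d\pi_g,\qquad c_z(x,y):=\mathbf 1_{x<z}(y-z)^++\mathbf 1_{x>z}(z-y)^+.$$
Let $h_B(x,y)=\mathbf 1_B(x)\,c_{z_B}(x,P_By)$, where $P_B$ is the projection onto $B$. On $\operatorname{supp}\mu\times\mathbb R$ we have $0\le c_{z_B}-h_B\le c_{B^-}+c_{B^+}$. Each endpoint of $B$ is $0$, $1$, or an endpoint of an ancestor's gap. Therefore
$$\int h_B\,d\pi_g=g_B-E_B(g),\qquad0\le E_B(g)\le4\cdot10^{j(B)-1}\varepsilon.\tag{B.1}$$

*Step 2: averaging.* Choose the $g_B$ independently and uniformly in $\{\varepsilon,2\varepsilon,\dots,10^{j(B)}\varepsilon\}$. For a leaf $J$, put $f^J_B=\varepsilon$ if the gap of $B$ lies to the right of $J$, and $f^J_B=0$ otherwise. Then $\mathcal W_1(\nu_g,\nu_{g+f^J})\le2\varepsilon$. Define
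$$\xi_B(J)=\mathbb E\int h_B\,d(\pi_{g+f^J}-\pi_g).$$

Let $J\subseteq B_1$ and $J'\subseteq B_2$. The vectors $f^J$ and $f^{J'}$ differ only at nodes contained in $B$. The total variation distance between the laws of $g+f^J$ and $g+f^{J'}$ is thus at most
$$\sum_{i\ge0}2^i10^{-j(B)-i}=\tfrac54\,10^{-j(B)}.$$
Since $f_B^J-f_B^{J'}=\varepsilon$, (B.1) gives $\xi_B(J)-\xi_B(J')\ge\varepsilon/2$. Hence either $\xi_B\ge\varepsilon/4$ on all leaves of $B_1$, or $\xi_B\le-\varepsilon/4$ on all leaves of $B_2$.

Descend from $[0,1]$, always passing to a child with this property. We reach a leaf $J$ and obtain signs such that $h=\sum_{B\supset J}\pm h_B$ satisfies
$$\int h\,d(\pi_{g+f^J}-\pi_g)\ge k\varepsilon/4\tag{B.2}$$
on average, and hence for some $g$.

*Step 3: the test function is Lipschitz.* Fix an atom $x$ of $\mu$. If $x\notin B$, then $h_B(x,\cdot)=0$. Otherwise $h_B(x,\cdot)$ is $1$-Lipschitz and varies only on the part of $B$ outside the child containing $x$. These parts are disjoint for different $B$, so $h(x,\cdot)$ is $1$-Lipschitz.

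For distinct atoms $x,x'$, let $A$ be the smallest node containing both. Then $|x-x'|\ge|A|/3$, and $h_B(x,\cdot)=h_B(x',\cdot)$ unless $B\subseteq A$. Since $0\le h_B\le|B|$, we get
$$|h(x,y)-h(x',y)|\le\tfrac32|A|\le\tfrac92|x-x'|.$$
Thus $h$ is $\frac92$-Lipschitz on $\operatorname{supp}\mu\times\mathbb R$, and (B.2) yields $\mathcal W_1(\pi_g,\pi_{g+f^J})\ge k\varepsilon/18$. ∎
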